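\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ball}{\mathbb B}
\newcommand{\sphere}{\mathbb S^{d-1}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bS}{\mathbf S}
\newcommand{\Risk}{\mathsf R_n}
\newcommand{\Plug}{\mathsf R_n^{\mathrm{plug}}}
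\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Leak}{Leak}

\title{Barycenters of Probability Measures:\\ The Statistical Price of Staying in the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced Wasserstein barycenters can leave the convex hull of the measures they average. We show that this is an instance of a general obstruction: no notion of barycenter can average translates correctly, stay in the convex hull, and avoid the curse of dimensionality. The obstruction applies to arbitrary maps and arbitrary estimators, and it persists when the two geometric properties hold only approximately. We then find its exact size. Among translation-equivariant barycenters of $N$ measures in $\R^d$ having both properties, the best possible convergence rate of the barycenter of $n$-point empirical measures, in Gaussian maximum mean discrepancy, is
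\[
n^{-\min\left\{\frac12,\ \frac{2N}{(N-1)(d-1)}\right\}}
\]
up to logarithmic factors. For two measures this rate is also optimal over all estimators, so the critical dimension is nine. The rate is attained by a new, continuous barycenter. For $d\geq6$ it is faster than the rate of every barycenter that averages a coupling of its inputs, including the Wasserstein barycenter.
\end{abstract}

\section{Introduction}

This work concerns the limits of what a substitute for the \emph{optimal transport} (OT) barycenter can achieve. Fix integers $d,N\geq2$, write $[N]:=\{1,\dots,N\}$, and fix positive weights $\lambda=(\lambda_1,\dots,\lambda_N)$ with sum one. Given a \emph{dictionary} $\bnu=(\nu_1,\dots,\nu_N)$ of probability measures on $\R^d$, called \emph{templates}, a barycenter is usually defined by
\begin{equation}\label{eq:frechet}
\cB(\bnu)\in\arg\min_\mu\ \sum_{j=1}^N\lambda_j\,\mathsf d(\mu,\nu_j)^2
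\end{equation}
for some discrepancy $\mathsf d$. The choice $\mathsf d=W_2$ \citep{AC} respects the geometry of $\R^d$ but is hard to estimate in high dimension. Sliced, entropic and debiased variants are used in the hope of keeping the geometry at a lower cost.

\citet[Example~2]{DM} found that sliced Wasserstein (SW) barycenters lose a basic geometric feature. They give two measures in the plane none of whose SW barycenters is supported in the convex hull of the two supports. We ask whether a better design could have avoided this. To include every design, we drop the form \eqref{eq:frechet} and allow $\cB$ to be any map from dictionaries to probability measures.

Write $\mu+a$ for the translate of $\mu$ by $a\in\R^d$, and $\bar a:=\sum_j\lambda_ja_j$. We consider the following properties.
\begin{enumerate}[leftmargin=2.4em]
\item[(T)] \emph{Exactness on translates:} $\cB(\rho+a_1,\dots,\rho+a_N)=\rho+\bar a$. This is what separates transport from mixing.
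\item[(H)] \emph{The convex hull property:} $\cB(\bnu)$ is supported in $\conv(\bnu):=\conv\bigcup_j\supp\nu_j$. Equivalently, each closed convex constraint obeyed by all the data, such as nonnegativity or positive semi-definiteness, is obeyed by their barycenter.
\item[(E)] \emph{Equivariance:} $\cB(\nu_1+a_1,\dots,\nu_N+a_N)=\cB(\bnu)+\bar a$.
\end{enumerate}
We call $\cB$ \emph{geometric} if it has all three. We prove that (T) and (H) alone force the number of samples to grow exponentially with $d$, and we determine the best convergence rate of a geometric barycenter.

\paragraph{Related Work.}
\begin{itemize}[leftmargin=*]
\item \emph{Substitutes for the OT Barycenter.} SW barycenters go back to \citet{Rabin} and \citet{Bonneel}. The example of \citet{DM} is our starting point, and \citet{Li} observes a similar escape from the convex hull for energy-distance support points. Entropic barycenters are biased even for identical templates, which motivated their debiased version \citep{Janati}. Dimension-free rates are known for doubly regularized barycenters \citep{Chizat} and, at the level of the objective, for barycenters with a bounded number of atoms \citep{Portales}. Neither construction satisfies (T).

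\item \emph{Lower Bounds.} Known obstructions concern a fixed object: estimating a Wasserstein distance \citep{NWR}, estimating a Fr\'echet mean near non-uniqueness \citep{Hundrieser}, or computing a Wasserstein barycenter \citep{AB}. We know of no earlier bound that applies to all notions of barycenter at once, and of no earlier optimization of the rate over the notion itself.

\item \emph{Strategies and Techniques.} Our lower bounds combine the birthday argument from uniformity testing \citep[see][]{Paninski}, used for transport distances by \citet{NWR}, with the Cayley trick of polyhedral geometry \citep{HRS}. The upper bound uses the relation between random polytopes and depth regions \citep{BL,HLO} and the polytope approximation of \citet{Dudley}. Proposition~\ref{prop:approx} is related to positively weighted kernel quadrature \citep{HOL,Hayakawa}. There the nodes come from one sample, whereas ours must lie in a Minkowski average of independent sample hulls. The final construction borrows averaging over subsamples from \citet{Breiman} and the choice of a scale from \citet{Lepski}.
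\end{itemize}

\paragraph{Contributions and Organization.}
Section~\ref{sec:prelim} fixes the statistical setting. Section~\ref{sec:trilemma} proves the impossibility result, Theorem~\ref{thm:trilemma}. Section~\ref{sec:rate} states the optimal rate, Theorem~\ref{thm:rate}, and gives the lower bound together with a consequence for metrics on probability measures. Section~\ref{sec:polytopes} develops the convex geometry behind the upper bound, and Section~\ref{sec:rule} constructs the optimal barycenter. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\ball$ be the closed unit ball, $\sigma$ the uniform probability measure on $\sphere$, and $\lambda_*:=\min_j\lambda_j$. We write $\cP(K)$ for the probability measures supported in $K$.

Errors are measured in the Gaussian maximum mean discrepancy \citep{Gretton}. Let $\cH$ be the reproducing kernel Hilbert space of $e^{-|x-y|^2/2}$. We identify a measure with its image under the injective kernel embedding into $\cH$, so that
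\[
\|\mu-\nu\|=\sup_{\|f\|\leq1}\int f\,d(\mu-\nu).
\]
This loss is weak. An empirical measure of $n$ points has expected error at most $n^{-1/2}$ in every dimension, so any slower rate is caused by the barycenter. Moreover,
\begin{equation}\label{eq:compare}
\|\mu-\nu\|\leq\sqrt d\,SW_2(\mu,\nu)\leq W_2(\mu,\nu),
\end{equation}
where $SW_2^2$ is the $\sigma$-average of $W_2^2$ between one-dimensional projections. Hence our lower bounds also hold for these two stronger losses.

\paragraph{Standing Assumptions:} Templates belong to the set $\cD$ of probability measures supported in some translate of $\ball$. A \emph{rule} is a measurable map $\cB:\cD^N\to\cP(\R^d)$. The data consist of $n$ independent points from each template, and $\widehat\bnu$ is the dictionary of their empirical measures. The constants $c,C,c_1,C_1,\dots$ are positive and depend only on $d$ and $\lambda$.

\medskip
The \emph{plug-in risk} and the \emph{minimax risk} of a rule are
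\[
\Plug(\cB):=\sup_{\bnu}\E\|\cB(\widehat\bnu)-\cB(\bnu)\|,
\qquad
\Risk(\cB):=\inf_{\widehat\mu}\sup_{\bnu}\E\|\widehat\mu-\cB(\bnu)\|,
\]
where $\widehat\mu$ ranges over all $\cH$-valued estimators. Clearly $\Risk\leq\Plug$.

\begin{example}\label{ex:three}
Any two of the properties (T), (H) and $\Plug=O(n^{-1/2})$ are compatible, even together with (E).
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The Wasserstein barycenter is geometric, if ties are broken after centering the templates.
\item The \emph{independent average}, that is, the law of $\sum_j\lambda_jX_j$ for independent $X_j\sim\nu_j$, satisfies (E) and (H), and has plug-in risk at most $n^{-1/2}$.
\item If $b_j$ is the mean of $\nu_j$, the \emph{recentered mixture}
\begin{equation}\label{eq:mixture}
t(\bnu):=\sum_{j=1}^N\lambda_j\,\bigl(\nu_j+(\bar b-b_j)\bigr)
\end{equation}
satisfies (E) and (T), and has plug-in risk at most $3n^{-1/2}$.
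\end{enumerate}
\end{example}

For equivariant rules, the convex hull can be replaced by the \emph{Minkowski average}
\[
K(\bnu):=\sum_{j=1}^N\lambda_j\conv(\supp\nu_j).
\]
For a tuple $\bS=(S_1,\dots,S_N)$ of finite sets we likewise write $K(\bS):=\sum_j\lambda_j\conv S_j$.

\begin{lemma}\label{lem:minkowski}
A rule satisfying (E) has property (H) if and only if $\cB(\bnu)\in\cP(K(\bnu))$ for every $\bnu$.
\end{lemma}

\textbf{Proof sketch.} Translate the templates until their supporting hyperplanes in a given direction coincide, and apply (H).

\section{The Barycenter Trilemma}\label{sec:trilemma}

We quantify the failure of (T) and of (H) by
\begin{align*}
\Bias(\cB)&:=\sup_{\rho,\,a_1,\dots,a_N}\|\cB(\rho+a_1,\dots,\rho+a_N)-(\rho+\bar a)\|,\\
\Leak(\cB)&:=\sup_{\bnu}\int\dist\bigl(x,\conv(\bnu)\bigr)\,d\cB(\bnu)(x).
\end{align*}
The next result assumes nothing about the rule, which may even depend on $n$.

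\begin{theorem}\label{thm:trilemma}
Let $d\geq3$. For every rule $\cB$ and every $n\geq1$,
\[
\Bias(\cB)+\Leak(\cB)+\Risk(\cB)\ \geq\ \frac{\lambda_*^2}{48}\,(2Nn)^{-\frac4{d-2}}.
\]
In particular, the left-hand side can be at most $\varepsilon$ only if $n\geq\frac1{2N}\bigl(\frac{\lambda_*^2}{48\varepsilon}\bigr)^{(d-2)/4}$.
\end{theorem}

\textbf{Proof sketch.} Take about $n^2$ well-separated points on a sphere in $\R^{d-1}$, and place the templates at two different heights. In one scenario every template is uniform on all the points, and (T) puts the barycenter on the sphere at the average height. In the other, the two heights use complementary random halves of the points. The convex hull then narrows between the two heights and misses that sphere. The data cannot tell the scenarios apart unless some point is drawn twice.

\medskip
The proof uses only templates in the ball of radius $\sqrt2$. For equivariant rules that satisfy (H) exactly, one can identify how large the bias must be, even at very regular templates.

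\begin{proposition}\label{prop:collapse}
Let $\cB$ satisfy (E) and (H), and let $\rho\in\cP(\ball)$ be rotation invariant. With $s:=2\sqrt{\log(8N^2n^2)/d}$ and $|\lambda|^2:=\sum_j\lambda_j^2$,
\[
\int e^{-|x|^2/2}\,d\cB(\rho,\dots,\rho)(x)\ \geq\ e^{-(|\lambda|^2+s)/2}-4\,\Risk(\cB).
\]
\end{proposition}

\textbf{Proof sketch.} The data cannot distinguish $\rho$ from a much larger sample of $\rho$, and independent samples are nearly orthogonal.

\medskip
Let $\rho$ be uniform on $\ball$, and let $d\to\infty$ with $\log n=o(d)$. The integral of $e^{-|x|^2/2}$ tends to $e^{-1/2}$ under $\rho$, and to $e^{-|\lambda|^2/2}$ under the independent average. So, as measured by this statistic, any such rule that can be learned from subexponentially many samples shrinks $\rho$ at least as much as averaging with no transport at all.

\section{The Optimal Rate}\label{sec:rate}

For the rest of the paper, set
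\[
\alpha:=\frac{2N}{(N-1)(d-1)}.
\]

\begin{theorem}\label{thm:rate}
For every $n\geq2$,
\[
c\,n^{-\min\{\frac12,\alpha\}}\ \leq\ \inf_{\cB\ \mathrm{geometric}}\Plug(\cB)\ \leq\ C\,n^{-\min\{\frac12,\alpha\}}(\log n)^{\frac{d+3}2},
\]
and the logarithm can be omitted when $\alpha>\frac12$. One continuous geometric rule $\cB^*$ attains the upper bound for all $n$. For $N=2$, where $\alpha=\frac4{d-1}$, the same statements hold with $\Risk$ in place of $\Plug$.
\end{theorem}

Thus two measures admit a geometric barycenter with the parametric rate if $d\leq8$, and up to logarithms if $d=9$. They admit none if $d\geq10$. Theorem~\ref{thm:rate} is the combination of the next proposition with Propositions~\ref{prop:geometric} and~\ref{prop:upper}.

\begin{proposition}\label{prop:lower}
If $S_1,\dots,S_N$ are independent $n$-point samples from $\sigma$, then
\begin{equation}\label{eq:sphere}
\E\min_{\mu\in\cP(K(\bS))}\|\mu-\sigma\|\geq\frac{\lambda_*}{64}\,n^{-\alpha}.
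\end{equation}
Every geometric rule satisfies $\Plug(\cB)\geq\frac{\lambda_*}{64}n^{-\alpha}$ and $\Risk(\cB)\geq c\,n^{-\min\{\frac12,\frac4{d-1}\}}$.
\end{proposition}

\textbf{Proof sketch.} The set $K(\bS)$ comes within about $r^2$ of the sphere only if some cap of radius about $r$ meets all $N$ samples. The expected number of such coincidences is at most $n^Nr^{(d-1)(N-1)}$, which is of order one when $r^2=n^{-\alpha}$.

\medskip
The bound \eqref{eq:sphere} involves a single dictionary, in which all templates agree. It therefore transfers to the metric in \eqref{eq:frechet}.

\begin{corollary}\label{cor:metric}
Let $\mathsf d$ be a measurable metric on the probability measures with finite second moment, with $\mathsf d(\mu,\nu)\geq\|\mu-\nu\|$. Suppose that \eqref{eq:frechet} has a minimizer in $\cP(K(\bnu))$ for every dictionary $\bnu$. Then the $n$-point empirical measure $\widehat\sigma$ satisfies
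\[
\bigl(\E\,\mathsf d(\widehat\sigma,\sigma)^2\bigr)^{1/2}\geq\frac{\lambda_*}{128}\,n^{-\alpha}.
\]
\end{corollary}

\textbf{Proof sketch.} By the triangle inequality, a barycenter of measures close to $\sigma$ is close to $\sigma$. Now apply \eqref{eq:sphere}.

\medskip
For $\mathsf d=\sqrt d\,SW_2$ the left-hand side is $O(n^{-1/4})$. In high dimension, the escape found by \citet{DM} is therefore a consequence of the good sample complexity of slicing.

\begin{remark}\label{rem:coupling}
Suppose that $\cB(\bnu)$ is always the law of $\sum_j\lambda_jX_j$ for some coupling of the templates. This holds for the Wasserstein barycenter and for the linearized barycenter of \citet{Werenski}. Then $\Plug(\cB)\geq c\,n^{-2/(d-1)}$ whenever (T) holds; see Appendix~\ref{app:lower}. For $d\geq6$, no such rule has the optimal exponent.
\end{remark}

\section{Minkowski Averages of Random Polytopes}\label{sec:polytopes}

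We now show that the sphere is essentially the worst case in \eqref{eq:sphere}. A direct birthday argument in $\R^d$ would give $d$ in place of $d-1$ in the exponent. Convexity recovers the missing dimension for every measure, with no regularity assumption.

\begin{lemma}\label{lem:dichotomy}
Let $\rho\in\cP(\ball)$, and let $S_1,\dots,S_N$ be independent $\ell$-point samples from $\rho$, with $\ell\geq1$. With probability at least $c_1$, there are points $x_j\in\supp\rho\cap\conv S_j$, $j\in[N]$, whose mutual distances are at most $C_1\ell^{-\alpha/2}$.
\end{lemma}

\textbf{Proof sketch.} If some point of $\supp\rho$ has halfspace depth at least $3d/\ell$, then it lies in all the sample hulls with constant probability. Otherwise half of the mass lies in a thin shell around a convex set, and the birthday argument runs in dimension $d-1$.

\medskip
Put $\beta:=\min\{\alpha,3/4\}$.

\begin{proposition}\label{prop:approx}
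For each $\varepsilon\in(0,1]$ there is a positive integer $\ell(\varepsilon)\leq C\varepsilon^{-1/\beta}\log(e/\varepsilon)^{d+1}$ with the following property. If $\rho\in\cD$ and $S_1,\dots,S_N$ are independent samples from $\rho$, each of size at least $\ell(\varepsilon)$, then
\[
\PP\Bigl(\min_{\mu\in\cP(K(\bS))}\|\mu-\rho\|\leq\varepsilon\Bigr)\geq\frac78.
\]
\end{proposition}

\textbf{Proof sketch.} By duality, we need $\max_{K(\bS)}f\geq\int f\,d\rho-\varepsilon$ whenever $\|f\|\leq1$. Apply Lemma~\ref{lem:dichotomy} to $\rho$ conditioned on a suitable superlevel set of $f$. At $\sum_j\lambda_jx_j$ the first-order Taylor terms cancel, so the loss is the square of the distance in the lemma. A net makes the estimate uniform in $f$.

\section{An Optimal Synthesis Rule}\label{sec:rule}

It is tempting to project the recentered mixture $t(\bnu)$ onto $\cP(K(\bnu))$. However, an arbitrarily small mass can change $K(\bnu)$ by a fixed amount, so this set cannot be learned from data. We project onto random inner approximations instead, and let the dictionary determine their resolution.

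For a nonempty compact set $K$ and $t\in\cP(\R^d)$, let $\Pi_Kt$ be the nearest point to $t$ in the compact convex set $\cP(K)\subset\cH$. Fix
\[
\varepsilon_k:=2^{1-k}\quad(k\geq0),\qquad m_0:=1,\qquad m_k:=8N\ell(\varepsilon_k)\quad(k\geq1),
\]
and the cutoffs $\psi(s):=\min\{1,(2-s)_+\}$ and $\chi(p):=\min\{1,(3-4p)_+\}$. Given $\bnu$, put $t=t(\bnu)$ and proceed as follows.

\begin{enumerate}[leftmargin=*]
\item \emph{Subsample.} At level $k$, draw independent sizes $M_1,\dots,M_N$ from the geometric distribution on $\{1,2,\dots\}$ with mean $m_k$. Let $S_j$ consist of $M_j$ independent draws from $\nu_j$.

\item \emph{Project and average.} With $v:=\Pi_{K(\bS)}t-t$, define
\[
p_k(\bnu,t):=\E\,\psi\Bigl(\frac{\|v\|}{\varepsilon_k}\Bigr),\qquad
G_k(\bnu,t):=\E\Bigl[\psi\Bigl(\frac{\|v\|}{\varepsilon_k}\Bigr)v\Bigr],\qquad
D_k:=\frac{G_k}{\max\{p_k,1/2\}}.
\]
Thus $p_k$ is a smoothed probability that level $k$ reaches accuracy $\varepsilon_k$, and $D_k$ is the average correction when it does.

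\item \emph{Choose the resolution.} Set $u:=\sup_k\varepsilon_k\chi(p_k)$. Since $\|v\|\leq2$, we have $p_0=1$ and hence $u\in[0,1]$.

\item \emph{Interpolate.} Let $D:[0,1]\to\cH$ satisfy $D(0)=0$ and $D(\varepsilon_{k+1})=D_k$, and be affine between consecutive nodes. Define
\[
\cB^*(\bnu):=t+D(u).
\]
\end{enumerate}
The result is deterministic and does not refer to the sample size $n$.

\begin{proposition}\label{prop:geometric}
The map $\cB^*$ is a geometric rule. It is continuous from the weak topology on $\cD^N$ to $\cH$.
\end{proposition}

\textbf{Proof sketch.} If $u>0$, only levels with $p_k>1/2$ are used, and for these $t+D_k$ is an average of measures on $K(\bnu)$. For translates, Proposition~\ref{prop:approx} shows that every level succeeds, so that $u=0$.

\begin{proposition}\label{prop:upper}
Let $n\geq2$. Then $\Plug(\cB^*)\leq Cn^{-1/2}$ if $\alpha>\frac12$, and $\Plug(\cB^*)\leq Cn^{-\alpha}(\log n)^{(d+3)/2}$ if $\alpha\leq\frac12$.
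\end{proposition}

\textbf{Proof sketch.} The correction at level $k$ has size $O(\varepsilon_k)$, and $n$ data points determine it to relative accuracy $O(\sqrt{m_k/n})$. Sum over $k$.

\section{Conclusions \& Discussion}

In high dimension, a barycenter must be biased on translates, leave the convex hull, or require exponentially many samples. Entropic, sliced and classical Wasserstein barycenters illustrate the three alternatives, and no other design avoids all of them. For equivariant rules, Theorem~\ref{thm:rate} gives the exact exponent paid for keeping both geometric properties.

Some questions remain open. For $N\geq3$ the plug-in exponent is exact, but we only locate the best exponent over arbitrary estimators between $\min\{\frac12,\alpha\}$ and $\min\{\frac12,\frac4{d-1}\}$. The upper bound is proved for the Gaussian discrepancy, and stronger losses may have other exponents. Finally, $\cB^*$ establishes what is statistically possible; we make no claim that it is efficient to compute.

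\appendix
\section*{Appendices}
Appendix~\ref{app:proofs} proves the statements of the main text. Appendix~\ref{app:known} records the standard facts (F1)--(F6) used in those proofs.

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Preliminaries}

\begin{proof}[Details for Example~\ref{ex:three}]
For the first rule, (E) and (T) follow because $W_2^2$ is the squared distance between the means plus $W_2^2$ between the centered measures. Property (H) follows from the multi-marginal formulation in \citet[Sec.~4]{AC}. For the second rule, the plug-in value is an average, over all orderings of the $N$ samples, of $n$-point empirical measures of the target.

For the third rule, (E) and (T) are immediate. Translations are isometries of $\cH$, and $\|(\mu+a)-\mu\|\leq|a|$ by (F1). Hence
\[
\|t(\widehat\bnu)-t(\bnu)\|\leq\sum_j\lambda_j\bigl(\|\widehat\nu_j-\nu_j\|+2|\widehat b_j-b_j|\bigr).
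\]
Both $\|\widehat\nu_j-\nu_j\|$ and $|\widehat b_j-b_j|$ have second moment at most $1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minkowski}]
One direction follows from $K(\bnu)\subset\conv(\bnu)$. For the other, fix $\theta\in\sphere$, let $h_j:=\max_{x\in\supp\nu_j}x\cdot\theta$, and put $a_j:=-h_j\theta$. Every $\nu_j+a_j$ is supported in $\{x\cdot\theta\leq0\}$. By (H) and (E), $\cB(\bnu)$ is supported in $\{x\cdot\theta\leq\sum_j\lambda_jh_j\}$. The intersection of these halfspaces over $\theta$ is $K(\bnu)$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:hide}
Let $k\geq2$ and $r:=(2Nn)^{-2/(k-1)}$. There is a set $Z\subset\mathbb S^{k-1}$ of $M:=(2Nn)^2$ points with mutual distances at least $r$. Let $(Z_1,Z_2)$ be a uniformly random partition of $Z$ into halves, and let $\rho,\rho_1,\rho_2$ be uniform on $Z,Z_1,Z_2$. Then the laws of the data under $(\rho,\dots,\rho)$ and under the random dictionary $(\rho_1,\rho_2,\dots,\rho_2)$ are within $1/4$ in total variation.
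\end{lemma}

\begin{proof}
The caps of radius $r$ around a maximal $r$-separated set cover the sphere. By (F2), such a set has at least $r^{-(k-1)}=M$ points. Both data laws on $Z^{Nn}$ are invariant under permutations of $Z$. Conditionally on all $Nn$ points being distinct, both are therefore uniform on the tuples of distinct points. Under either law, two given observations coincide with probability at most $2/M$. So a repetition has probability at most $(Nn)^2/M=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trilemma}]
Apply Lemma~\ref{lem:hide} with $k=d-1$, and regard $Z$ as a subset of $\R^{d-1}\times\{0\}$. Put $a_1:=(1-\lambda_1)e_d$ and $a_j:=-\lambda_1e_d$ for $j\geq2$, so that $\bar a=0$. Consider
\[
\bnu^0:=(\rho+a_1,\dots,\rho+a_N),\qquad
\bnu^1:=(\rho_1+a_1,\rho_2+a_2,\dots,\rho_2+a_N).
\]
Their data laws are within $1/4$ in total variation. Write $x=(x',x_d)$ and
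\[
f(x):=(1+2x_d^2)\,e^{-|x|^2/2}.
\]
By (F1), $\|f\|^2=1+8=9$, and so $f$ is $3$-Lipschitz. Since $f=e^{-1/2}$ on $Z$,
\begin{equation}\label{eq:H0}
\int f\,d\cB(\bnu^0)\leq e^{-1/2}+3\Bias(\cB).
\end{equation}

Let $x\in\conv(\bnu^1)$. For some $s\in[0,1]$ we have $x_d=s-\lambda_1$, and $x'$ is a convex combination of points $sy+(1-s)z$ with $y\in Z_1$ and $z\in Z_2$. Such a point has squared norm $1-s(1-s)|y-z|^2$. Hence $|x'|^2\leq1-s(1-s)r^2$. Using $r\leq1$ and $\log(1+2w)\geq w$ for $w\in[0,1]$, we get
\[
\log f(x)\geq\frac{x_d^2-|x'|^2}2\geq-\frac12+\frac{r^2}2\bigl[(s-\lambda_1)^2+s(1-s)\bigr].
\]
The bracket is affine in $s$, with endpoint values $\lambda_1^2$ and $(1-\lambda_1)^2$, so it is at least $\lambda_*^2$. Thus $f\geq e^{-1/2}+\lambda_*^2r^2/4$ on $\conv(\bnu^1)$, and
\begin{equation}\label{eq:H1}
\int f\,d\cB(\bnu^1)\geq e^{-1/2}+\frac{\lambda_*^2r^2}4-3\Leak(\cB).
\end{equation}
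By \eqref{eq:H0}, \eqref{eq:H1} and (F3),
\[
12\,\Risk(\cB)+3\Bias(\cB)+3\Leak(\cB)\geq\frac{\lambda_*^2r^2}4.
\]
Since $r^2=(2Nn)^{-4/(d-2)}$, the theorem follows.
\end{proof}

The remaining lower bounds use $g(x):=e^{-|x|^2/2}$, which has $\|g\|=1$.

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Let $M:=4Nn^2$, and let $\nu_1,\dots,\nu_N$ be the empirical measures of independent $M$-point samples from $\rho$. When $n$ points are drawn from each $\nu_j$, some index is repeated with probability at most $Nn^2/(2M)=1/8$. Given that none is, the data are independent with law $\rho$.

By (F2), the probability that two of the $NM$ atoms have inner product greater than $s$ is at most $\frac12(NM)^2e^{-ds^2/2}=1/8$. Let $\bnu^1$ be the dictionary conditioned on the complementary event. Its data law is within $1/4$ in total variation of that of $(\rho,\dots,\rho)$. For $x_j\in\supp\nu_j^1$ we have $|\sum_j\lambda_jx_j|^2\leq|\lambda|^2+s$, and this bound extends to the convex hull $K(\bnu^1)$ of these points. Lemma~\ref{lem:minkowski} gives $\int g\,d\cB(\bnu^1)\geq e^{-(|\lambda|^2+s)/2}$. Now apply (F3).
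\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $x_1,\dots,x_N\in\sphere$ and $z=\sum_j\lambda_jx_j$. Then $1-|z|^2=\sum_j\lambda_j|x_j-z|^2$. If two of the $x_j$ are at distance at least $r$, it follows that
\begin{equation}\label{eq:deficit}
|z|^2\leq1-\frac{\lambda_*r^2}2,\qquad\text{and hence}\qquad g(z)\geq e^{-1/2}+\frac{\lambda_*r^2}8.
\end{equation}
The first inequality, and with it the second, passes to convex combinations of such points $z$.

Take $r:=\frac12n^{-\alpha/2}$. By (F2), the probability that there are $x_j\in S_j$ with $|x_j-x_1|\leq r$ for all $j$ is at most
\[
n^Nr^{(d-1)(N-1)}=2^{-(d-1)(N-1)}\leq\tfrac12.
\]
Outside this event, \eqref{eq:deficit} holds on all of $K(\bS)$. Since $\int g\,d\sigma=e^{-1/2}$, the expectation in \eqref{eq:sphere} is at least $\lambda_*r^2/16=\lambda_*n^{-\alpha}/64$.

Now let $\cB$ be geometric. At $\bnu=(\sigma,\dots,\sigma)$ we have $\cB(\bnu)=\sigma$ by (T), and $\cB(\widehat\bnu)\in\cP(K(\bS))$ by Lemma~\ref{lem:minkowski}. This gives the bound on $\Plug$.

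For $\Risk$, apply Lemma~\ref{lem:hide} with $k=d$. Under the first dictionary the barycenter is $\rho$, and $\int g\,d\rho=e^{-1/2}$. Under the second, \eqref{eq:deficit} holds on its support with $r=(2Nn)^{-2/(d-1)}$. By (F3),
\[
\Risk(\cB)\geq\frac{\lambda_*}{32}(2Nn)^{-4/(d-1)}.
\]
Finally, let all templates equal $p\delta_0+(1-p)\delta_{e_1}$, and compare $p=\frac12$ with $p=\frac12+\eta$, where $\eta:=(16Nn)^{-1/2}$. The Kullback--Leibler divergence of the second data law from the first is at most $4Nn\eta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Then (T) and (F3) give $4\Risk(\cB)\geq(1-e^{-1/2})\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Let $\widehat\sigma_j$ be the empirical measure of $S_j$, and let $\mu\in\cP(K(\bS))$ minimize \eqref{eq:frechet} for these templates. Using $\sigma$ as a competitor,
\[
\|\mu-\sigma\|^2\leq2\sum_j\lambda_j\bigl(\mathsf d(\mu,\widehat\sigma_j)^2+\mathsf d(\widehat\sigma_j,\sigma)^2\bigr)\leq4\sum_j\lambda_j\,\mathsf d(\widehat\sigma_j,\sigma)^2.
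\]
The claim follows from \eqref{eq:sphere} and Jensen's inequality.
\end{proof}

\begin{proof}[Details for Remark~\ref{rem:coupling}]
Take all templates equal to $\sigma$, and let $r:=(2n)^{-1/(d-1)}$. By (F2), on average at least half of the points of $S_1$ have no point of $S_2$ within distance $r$. In any coupling, \eqref{eq:deficit} applies whenever $X_1$ is such a point, and $g\geq e^{-1/2}$ on all of $\ball$. So the expected plug-in error is at least $\lambda_*r^2/16$.
\end{proof}

\subsection{Minkowski Averages of Random Polytopes}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Put $\tau:=3d/\ell$ and $r:=A\ell^{-\alpha/2}$, where $A\geq1$ depends only on $d$ and is chosen below. We may assume that $\tau\leq1/(d+1)$ and $r\leq1$. Otherwise $\ell$ is bounded, and the claim holds surely once $C_1\ell^{-\alpha/2}\geq2$.

Call an open halfspace \emph{light} if its $\rho$-mass is less than $\tau$. Let $Q$ be the complement of the union of all light halfspaces. Equivalently, $x\in Q$ if and only if every closed halfspace containing $x$ has mass at least $\tau$. The set $Q$ is closed, convex and contained in $\ball$, and it is nonempty by (F4).

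If some $x$ belongs to $Q\cap\supp\rho$, then by (F5) it lies in every $\conv S_j$ with probability at least $2^{-N}$, and we take $x_j=x$ for all $j$. From now on we may therefore assume that $\rho(Q)=0$.

\medskip
\noindent\emph{Step 1: Half of the mass lies in a shell.} We claim that an open halfspace $U$ disjoint from $Q$ has $\rho(U)\leq(d+1)\tau$. Let $U'\subset U$ be a closed halfspace. The compact convex sets $(U'\cap\ball)\setminus L$, with $L$ light, have empty intersection. By Helly's theorem, $U'\cap\ball$ is covered by at most $d+1$ light halfspaces. Letting $U'$ increase to $U$ proves the claim.

By (F6), the complement of $Q+r\ball$ is covered by at most $C_dr^{-(d-1)/2}$ open halfspaces disjoint from $Q$. Since $\alpha\leq4/(d-1)$, we have $r^{-(d-1)/2}\leq A^{-(d-1)/2}\ell$. Therefore
\[
\rho\bigl(\R^d\setminus(Q+r\ball)\bigr)\leq3d(d+1)C_d\,A^{-(d-1)/2}\leq\tfrac12
\]
for large $A$. So the shell $\Sigma:=(Q+r\ball)\setminus Q$ has mass at least $1/2$.

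\medskip
\noindent\emph{Step 2: The shell has few cells.} Let $\pi$ be the nearest-point map onto $Q$, which is $1$-Lipschitz. For $x\in\Sigma$, the ray from $\pi(x)$ through $x$ meets the sphere $2\sphere$ at a point $y$, and $\pi(y)=\pi(x)$. Thus $\Sigma$ lies within distance $r$ of $\pi(2\sphere)$. An $r$-net of $2\sphere$ then gives a cover of $\Sigma$ by at most $C_d'r^{-(d-1)}\leq C_d'\ell^{N/(N-1)}$ balls of radius $2r$, where $C_d'\geq1$. Partition $\Sigma$ into
\[
M:=\bigl\lceil C_d'\,\ell^{N/(N-1)}\bigr\rceil\geq\ell
\]
Borel cells of diameter at most $4r$, some possibly empty. Their masses $w_i$ have sum at least $1/2$.

\medskip
\noindent\emph{Step 3: Some cell meets all the samples.} Attach an independent uniform mark in $[0,1]$ to each sample point. Using the marks, cut out of the $i$th cell $\lfloor4Mw_i\rfloor$ disjoint pieces of probability exactly $w:=1/(4M)$. There are at least $2M-M=M$ pieces, and we keep $M$ of them.

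One sample hits a given piece with probability $q:=1-(1-w)^\ell\geq\ell w/2$. It hits two given pieces with probability $1-2(1-w)^\ell+(1-2w)^\ell\leq q^2$. Let $Y$ count the pieces hit by all $N$ samples. Then
\[
\E Y=Mq^N\geq8^{-N}\ell^NM^{1-N}\geq c,\qquad \E Y^2\leq\E Y+(\E Y)^2.
\]
Hence $\PP(Y>0)\geq(\E Y)^2/\E Y^2\geq c/(1+c)$. On this event there are points $x_j\in S_j$ with mutual distances at most $4r$. They lie in $\supp\rho$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
After a translation, $\rho\in\cP(\ball)$.

\medskip
\noindent\emph{Step 1: One test function.} Fix $f\in\cH$ with $\|f\|\leq1$, and let the samples have a common size $\ell$. We show that
\begin{equation}\label{eq:single}
\PP\Bigl(\max_{K(\bS)}f\geq\int f\,d\rho-C_2\ell^{-\beta}\Bigr)\geq c_2:=2^{-N}c_1.
\end{equation}
For $s\in(0,1)$, let $b(s):=\sup\{b:\rho(f\geq b)\geq s\}$ be the decreasing rearrangement of $f$. The closed set $E_s:=\{f\geq b(s)\}$ has mass at least $s$, and $\int_0^1b(s)\,ds=\int f\,d\rho$.

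Suppose that $\ell s\geq8$, and put $\ell':=\lceil\ell s/2\rceil$. By Chebyshev's inequality, each sample has at least $\ell'$ points in $E_s$ with probability at least $1/2$. Conditionally on this happening for all $N$ samples, their first $\ell'$ such points are independent with law $\rho(\,\cdot\mid E_s)$. By Lemma~\ref{lem:dichotomy}, with overall probability at least $c_2$ there are $x_j\in E_s\cap\conv S_j$ with mutual distances at most $C_1(\ell')^{-\alpha/2}$.

Let $z:=\sum_j\lambda_jx_j\in K(\bS)$. Taylor's formula at $z$, the identity $\sum_j\lambda_j(x_j-z)=0$ and (F1) give
\[
b(s)\leq\sum_j\lambda_jf(x_j)\leq f(z)+\frac{\sqrt3}2\,C_1^2(\ell')^{-\alpha}.
\]
Thus, for a constant $C\geq16$,
\begin{equation}\label{eq:level}
\PP\Bigl(\max_{K(\bS)}f\geq b(s)-C(\ell s)^{-\beta}\Bigr)\geq c_2.
\end{equation}
If $\ell s<8$, then $C(\ell s)^{-\beta}\geq2$, and \eqref{eq:level} holds because $|f|\leq1$. Since $\beta\leq3/4$,
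\[
\int_0^1\bigl(b(s)-C(\ell s)^{-\beta}\bigr)\,ds\geq\int f\,d\rho-4C\ell^{-\beta}.
\]
Choose a deterministic $s$ at which the integrand is at least its mean. Then \eqref{eq:level} gives \eqref{eq:single}.

\medskip
\noindent\emph{Step 2: All test functions.} Truncate the expansion of $f$ in the basis of (F1) at total degree $i_0$. By Cauchy--Schwarz, the error on $\ball$ is at most $(\sum_{i>i_0}1/i!)^{1/2}$. This is at most $\varepsilon/8$ for some $i_0=O(\log(e/\varepsilon))$. The truncations fill a Euclidean unit ball of dimension at most $(i_0+1)^d$, in which we take an $\varepsilon/8$-net $\mathcal N$. Then $\log|\mathcal N|\leq C\log(e/\varepsilon)^{d+1}$, and every $f$ with $\|f\|\leq1$ is uniformly within $\varepsilon/4$ on $\ball$ of a member of $\mathcal N$.

Let $\ell_0:=\lceil(2C_2/\varepsilon)^{1/\beta}\rceil$, $J:=\lceil c_2^{-1}\log(8|\mathcal N|)\rceil$ and $\ell(\varepsilon):=J\ell_0$. Extract $J$ disjoint blocks of size $\ell_0$ from each sample. This gives $J$ independent Minkowski averages, all contained in $K(\bS)$. By \eqref{eq:single}, outside an event of probability at most $|\mathcal N|(1-c_2)^J\leq1/8$, every $f\in\mathcal N$ has $\max_{K(\bS)}f\geq\int f\,d\rho-\varepsilon/2$. It follows that
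\begin{equation}\label{eq:uniform}
\max_{K(\bS)}f\geq\int f\,d\rho-\varepsilon\qquad\text{whenever }\|f\|\leq1.
\end{equation}

\medskip
\noindent\emph{Step 3: Duality.} Let $\mu:=\Pi_{K(\bS)}\rho$. If $\mu\neq\rho$, put $f:=(\rho-\mu)/\|\rho-\mu\|$. The variational inequality for the projection gives $\langle f,\delta_z-\mu\rangle\leq0$ for all $z\in K(\bS)$. By \eqref{eq:uniform},
\[
\|\rho-\mu\|=\langle f,\rho-\mu\rangle\leq\int f\,d\rho-\max_{K(\bS)}f\leq\varepsilon.\qedhere
\]
\end{proof}

\subsection{The Optimal Rule}

We need a deterministic stability estimate and a resampling estimate.

\begin{lemma}\label{lem:stability}
Let $\bnu,\bnu'\in\cD^N$, $t=t(\bnu)$ and $t'=t(\bnu')$. Put
\[
\Delta_k:=\varepsilon_k\,|p_k(\bnu',t)-p_k(\bnu,t)|+\|G_k(\bnu',t)-G_k(\bnu,t)\|.
\]
Then $\|\cB^*(\bnu')-\cB^*(\bnu)\|\leq225\,\|t'-t\|+56\sup_k\Delta_k$.
\end{lemma}

\begin{proof}
Use primes for the quantities computed from $(\bnu',t')$, and set
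\[
\Gamma:=\sup_k\bigl(\varepsilon_k|p_k'-p_k|+\|G_k'-G_k\|\bigr).
\]
The identity minus the projection onto a closed convex set is $1$-Lipschitz. Also, $v\mapsto\varepsilon\psi(\|v\|/\varepsilon)$ is $1$-Lipschitz and $v\mapsto\psi(\|v\|/\varepsilon)v$ is $3$-Lipschitz. Hence $\Gamma\leq4\|t'-t\|+\sup_k\Delta_k$.

Since $\psi$ vanishes on $[2,\infty)$, we have $\|G_k\|\leq2\varepsilon_kp_k$ and $\|D_k\|\leq2\varepsilon_k$. So $D$ is continuous at $0$, and its slope on $[\varepsilon_{k+2},\varepsilon_{k+1}]$ is at most $(2\varepsilon_k+2\varepsilon_{k+1})/\varepsilon_{k+2}=12$. Both $\chi$ and $p\mapsto1/\max\{p,1/2\}$ are $4$-Lipschitz. Therefore $|u'-u|\leq4\Gamma$ and
\[
\|D_k'-D_k\|\leq2\|G_k'-G_k\|+8\varepsilon_k|p_k'-p_k|\leq8\Gamma.
\]
Thus $\|D'(u')-D(u)\|\leq8\Gamma+12\cdot4\Gamma=56\Gamma$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:resample}
Let $h$ be a measurable function of $N$ nonempty finite subsets of $\R^d$, with values in the unit ball of a separable Hilbert space. Let $\Phi(\bnu):=\E\,h(\bS)$, where $S_j$ is the set of values of $M_j$ independent draws from $\nu_j$, and the $M_j$ are independent geometric variables with mean $m$. Then
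\[
\E\|\Phi(\widehat\bnu)-\Phi(\bnu)\|\leq10N\min\bigl\{1,\sqrt{m/n}\bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume that $m\leq n$. For $l=(l_1,\dots,l_N)$, let $\vartheta_l$ be the mean of $h$ over independent samples of sizes $l_j$ from the $\nu_j$. With $M=(M_1,\dots,M_N)$, we have $\Phi(\bnu)=\sum_l\PP(M=l)\vartheta_l$.

A draw from $\widehat\nu_j$ amounts to a uniform choice of an index in $[n]$. Let $L_j\leq M_j$ be the number of distinct indices among $M_j$ draws. Given $L=l$, the index sets are independent uniform subsets of sizes $l_j$. Hence $\Phi(\widehat\bnu)=\sum_l\PP(L=l)U_l$, where $U_l$ is the average of $h$ over all such subsets of the data.

\medskip
\noindent\emph{Step 1: Fluctuation.} We use the representation of \citet{Hoeffding}. The statistic $U_l$ is the average, over all orderings of the $N$ samples, of the mean of $h$ over $\lfloor n/\max_jl_j\rfloor$ consecutive disjoint blocks. For each ordering, these values of $h$ are independent with mean $\vartheta_l$. So $\E\|U_l-\vartheta_l\|\leq(2\max_jl_j/n)^{1/2}$. Since $\E\max_jL_j\leq Nm$, Jensen's inequality gives
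\[
\E\Bigl\|\Phi(\widehat\bnu)-\sum_l\PP(L=l)\vartheta_l\Bigr\|\leq\sqrt{2Nm/n}.
\]

\medskip
\noindent\emph{Step 2: Bias.} Generate $M_j$ by stopping after each draw with probability $q:=1/m$. Just after the $i$th distinct index appears, let $q_i$ be the probability of stopping before another new index appears. Then $q_i=q+(1-q)(i/n)q_i$, so that
\[
q_i=\frac q{1-(1-q)i/n}\geq q,\qquad q_i-q\leq\frac{2qi}n\quad\text{for }i\leq n/2.
\]
With independent uniform variables $V_i$, the laws of $L_j$ and $M_j$ are those of $\min\{i:V_i\leq q_i\}$ and $\min\{i:V_i\leq q\}$. These two variables differ with probability at most
\[
\sum_{i\leq n/2}(1-q)^{i-1}\frac{2qi}n+\PP(M_j>n/2)\leq\frac{2m}n+\frac{2m}n.
\]
Therefore $\|\sum_l(\PP(L=l)-\PP(M=l))\vartheta_l\|\leq8Nm/n$. Adding the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometric}]
By (F1), the Hausdorff distance between $\cP(K)$ and $\cP(K')$ in $\cH$ is at most that between $K$ and $K'$. Hence $\Pi_{K(\bS)}t$ is a continuous function of the sample points, and the expectations defining $p_k$ and $G_k$ exist.

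\medskip
\noindent\emph{Property (H).} We show that $\cB^*(\bnu)\in\cP(K(\bnu))$. Note that $K(\bS)\subset K(\bnu)$ almost surely. If $u>0$, then $D(u)$ is a convex combination of at most two of the $D_k$, and each one with positive weight has $u<\varepsilon_k$. For such $k$ we have $\chi(p_k)<1$, so $p_k>1/2$. Consequently
\[
t+D_k=\frac1{p_k}\,\E\Bigl[\psi\Bigl(\frac{\|v\|}{\varepsilon_k}\Bigr)\Pi_{K(\bS)}t\Bigr]
\]
lies in the closed convex set $\cP(K(\bnu))$, and so does $\cB^*(\bnu)$. If $u=0$, then $p_k>0$ for all $k$. Thus $t$ is within $2\varepsilon_k$ of $\cP(K(\bnu))$ for every $k$, and $\cB^*(\bnu)=t$ belongs to this set.

\medskip
\noindent\emph{Property (E).} Translating the templates by $a_1,\dots,a_N$ translates both $t$ and $K(\bS)$ by $\bar a$. Translations are isometries of $\cH$. So each $p_k$ is unchanged, and each signed measure $D_k$ is translated by $\bar a$.

\medskip
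\noindent\emph{Property (T).} By (E), it suffices to treat $\bnu=(\rho,\dots,\rho)$, for which $t=\rho$. Let $k\geq1$. Since $\PP(M_j<\ell(\varepsilon_k))\leq\ell(\varepsilon_k)/m_k=1/(8N)$, all $N$ samples have size at least $\ell(\varepsilon_k)$ with probability at least $7/8$. Proposition~\ref{prop:approx} gives $p_k\geq(7/8)^2>3/4$. Hence $u=0$ and $\cB^*(\bnu)=\rho$.

\medskip
\noindent\emph{Continuity.} Let a sequence of dictionaries $\bnu'$ converge weakly to $\bnu$. All supports have diameter at most $2$, so they remain in a bounded set. The means therefore converge, and $t(\bnu')\to t(\bnu)$. For each $k$ and fixed sample sizes, the integrands defining $p_k$ and $G_k$ are bounded and continuous in the sample points. Thus $\Delta_k\to0$. Since $\Delta_k\leq5\varepsilon_k$, the convergence is uniform in $k$, and Lemma~\ref{lem:stability} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
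Apply Lemma~\ref{lem:stability} with $\bnu'=\widehat\bnu$. By Example~\ref{ex:three}, $\E\|t'-t\|\leq3n^{-1/2}$. In $\Delta_k$ the measure $t=t(\bnu)$ is deterministic. We may therefore apply Lemma~\ref{lem:resample} to $h=\psi(\|v\|/\varepsilon_k)$ and to $h=\psi(\|v\|/\varepsilon_k)\,v/(2\varepsilon_k)$. Bounding the supremum by a sum, we obtain
\[
\Plug(\cB^*)\leq Cn^{-1/2}+C\sum_{k\geq0}2^{-k}\min\bigl\{1,\sqrt{m_k/n}\bigr\},
\qquad m_k\leq C\,2^{k/\beta}(k+1)^{d+1}.
\]
If $\alpha>1/2$, then $\beta>1/2$ and $\sum_k2^{-k}\sqrt{m_k}<\infty$. The bound is then $Cn^{-1/2}$.

If $\alpha\leq1/2$, then $\beta=\alpha$. The terms with $2^k>n^\alpha$ have sum at most $2n^{-\alpha}$. There are $O(\log n)$ other terms, and each of them is at most
\[
Cn^{-1/2}\,2^{k\left(\frac1{2\alpha}-1\right)}(k+1)^{\frac{d+1}2}\leq Cn^{-\alpha}(\log n)^{\frac{d+1}2}.\qedhere
\]
\end{proof}

\section{Well-Known Properties and Identities}\label{app:known}

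\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{The Gaussian space.} The functions $e^{-|x|^2/2}x^\kappa/\sqrt{\kappa!}$, indexed by multi-indices $\kappa$, form an orthonormal basis of $\cH$ \citep{SHS}. The reproducing property and differentiation of the kernel give
\[
|f|\leq\|f\|,\qquad|\nabla f|\leq\|f\|,\qquad\|\nabla^2f\|_{\mathrm{op}}\leq\sqrt3\,\|f\|.
\]
To obtain \eqref{eq:compare}, note that $\|\mu-\nu\|^2=\E\,|\int e^{i\xi\cdot x}d(\mu-\nu)(x)|^2$ for a standard Gaussian vector $\xi$. The modulus is at most $|\xi|$ times the $W_2$ distance between the projections on $\xi/|\xi|$, and $\E|\xi|^2=d$. The second inequality in \eqref{eq:compare} follows by projecting an optimal coupling.

\item \emph{Caps.} For $k\geq2$ and $x\in\mathbb S^{k-1}$, the cap $\{y\in\mathbb S^{k-1}:|y-x|\leq r\}$ has uniform measure at most $r^{k-1}$. Indeed, it lies on the boundary of the intersection of the unit ball with a ball of radius $r$, and surface area is monotone on convex bodies. Also, $\sigma\{y:y\cdot e_1>s\}\leq e^{-ds^2/2}$ for $s\geq0$ \citep[Lemma~2.2]{Ball}.

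\item \emph{Le Cam's method.} Let $f\in\cH$, let $\bnu^0$ be a dictionary, and put $\theta_0:=\int f\,d\cB(\bnu^0)$. Let $\bnu^1$ be a random dictionary with $\int f\,d\cB(\bnu^1)\geq\theta_1$ almost surely. If the two data laws are within $1/2$ in total variation, then
\[
4\,\|f\|\,\Risk(\cB)\geq\theta_1-\theta_0.
\]
To see this, put $Y:=\langle f,\widehat\mu\rangle$. Integrate the inequality $(Y-\theta_0)_++(\theta_1-Y)_+\geq(\theta_1-\theta_0)_+$ against the minimum of the two data laws, which has mass at least $1/2$. Each term on the left contributes at most $\|f\|$ times the worst-case risk of $\widehat\mu$.

\item \emph{The centerpoint theorem.} For every probability measure on $\R^d$, there is a point such that each closed halfspace containing it has mass at least $1/(d+1)$.

\item \emph{Depth and random hulls} \citep[Theorem~14 of the arXiv version]{HLO}. Let $\rho$ be any probability measure on $\R^d$. Suppose that each closed halfspace containing $x$ has mass at least $\tau>0$, and that $\ell\geq3d/\tau$. Then $x$ lies in the convex hull of $\ell$ independent points with law $\rho$ with probability greater than $1-2^{-d}$.

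\item \emph{Polytope approximation} \citep{Dudley}. Let $Q\subset\ball$ be nonempty, compact and convex, and let $0<r\leq1$. There is an intersection $P$ of at most $C_dr^{-(d-1)/2}$ closed halfspaces such that $Q\subset P\subset Q+r\ball$. (If $Q$ has empty interior, apply the usual statement to $Q+\frac r2\ball$.)
\end{enumerate}

\end{document}
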